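\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Reconstruction of manifold embeddings: a short proof]{Reconstruction of manifold embeddings via intrinsic distances: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Puchkin, Spokoiny, Stepanov and Trevisan showed that an almost isometric embedding of a compact manifold can be recovered from intrinsic distances by minimizing the local distortion on denser and denser samples. We give a short proof of their theorem, with the same hypotheses and constants. Existence and convergence of minimizers both come from one elementary selection lemma. No chains of sample points, no a priori global Lipschitz estimate and no $\Gamma$-convergence theory are needed, and minimizers turn out to exist for every sample, however sparse. We also make explicit a normalization of the minimizers without which the convergence statement fails.
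\end{abstract}

\maketitle

\section{Introduction}

Let $M\subset\R^n$ be a compact connected manifold, or a more general compact set with an intrinsic distance $d_M$. Suppose that only the distances $d_M(x,y)$ between points of a sample $\Sigma_k\subset M$ are known, and that one wants to build from them an almost isometric copy of $M$ in $\R^n$. Puchkin, Spokoiny, Stepanov and Trevisan~\cite{PSST} proposed to minimize the largest relative error in the squares of short distances, while keeping distant points apart. Their main result, theorem~4.1 of~\cite{PSST}, says that minimizers exist on dense enough samples, that they subconverge to a minimizer on $M$, and that every minimizer on $M$ is an almost isometry. This note is about the proof of that result.

\subsection*{Existing results and methods}
The only earlier proof known to us is the original one, which rests on four lemmata. The longest of them turns a Lipschitz bound for nearby sample points into a bound for all sample points, by approximating the geodesics between points of a net with polygonal lines. Lipschitz extension and the Ascoli--Arzel\`a theorem then give compactness. Another lemma establishes $\Gamma$-convergence of the functionals, and the last two estimate the distortion of a minimizer.

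The passage from local to global bounds along chains of sample points appears already in the analysis of Isomap by Bernstein, de Silva, Langford and Tenenbaum~\cite{BSLT}. Arias-Castro and Pelletier~\cite[lemma~1]{AP} used a shorter version of it than the one in~\cite{PSST}, again followed by Lipschitz extension, to prove convergence of maximum variance unfolding. In work on Lipschitz learning, Calder~\cite{Calder} and Roith and Bungert~\cite{RB} extend a function from a sample by composing it with a nearest point projection. We borrow this device.

\subsection*{Our contribution}
We show that the passage from local to global bounds can be skipped. Given maps $g_j$ with a common bound on their increments at short distances, call two points equivalent if $g_j(x)-g_j(y)$ stays bounded as $j\to\infty$. The classes are open, so a compact space has finitely many of them, and on each class a subsequence converges after translation. On a fixed sample the classes can be moved away from each other at no cost, and this gives existence of a minimizer. On the connected set $M$ there is only one class, and this gives convergence. The limit is a minimizer because two inequalities on pairs of points pass to the limit.

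The tools are classical. Our selection lemma combines the usual ``open and closed'' argument for pointwise boundedness with the diagonal proof of the Ascoli--Arzel\`a theorem, which is well known to tolerate vanishing jumps (compare~\cite[proposition~3.3.1]{AGS}). We prove it in full. The distortion estimate comes from comparison with the identity map, an idea we keep from~\cite{PSST}.

\subsection*{Plan of the paper}
Section~\ref{sec_not} fixes the notation and states the two extension theorems that we quote. Section~\ref{sec_var} contains the theorem, a comparison with its original wording, and the proof.

\section{Notation and preliminaries}\label{sec_not}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the uniform norm of a map. The length $\ell(\theta)\in[0,+\infty]$ of a continuous curve $\theta\colon[0,1]\to\R^n$ is the supremum of the lengths of inscribed polygons. For $E\subset\R^n$, the intrinsic distance $d_E(u,v)$ is the infimum of the lengths of curves in $E$ from $u$ to $v$. We put $\sup\emptyset:=0$.

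Let $A$ be a closed subset of a compact metric space $E$, and let $h\colon A\to\R^n$. The scalar extension theorems, applied to each coordinate, give the following.
\begin{itemize}
\item (Tietze~\cite{Tietze}) If $h$ is continuous, it has a continuous extension to $E$ of uniform norm at most $\sqrt n\,\|h\|$.
\item (McShane~\cite{McShane}) If $h$ is $L$-Lipschitz, it has a $\sqrt n\,L$-Lipschitz extension to $E$.
\end{itemize}
The second fact serves only to check that the particular extensions chosen in~\cite{PSST} are covered by our statement.

\section{Variational setting}\label{sec_var}

Let $M\subset\R^n$ be compact and connected by rectifiable arcs, and abbreviate $d:=d_M$. Let $\Sigma_k\subset M$ be nonempty closed sets converging to $M$ in the Hausdorff distance. For $\varepsilon>0$ and $f\in C(M;\R^n)$ put
\[
F_{\varepsilon,k}(f):=\sup\left\{\left|\frac{|f(x)-f(y)|^2}{d^2(x,y)}-1\right|\colon x,y\in\Sigma_k,\ 0<d(x,y)\le\varepsilon\right\}.
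\]
Given $x_0\in M$ and $C_2>0$, put
\[
\mathcal C_k:=\{f\in C(M;\R^n)\colon f(x_0)=0,\ |f(x)-f(y)|\ge C_2d(x,y)\text{ for }x,y\in\Sigma_k\}.
\]
Define $F_\varepsilon$ and $\mathcal C$ in the same way with $M$ in place of $\Sigma_k$. The problems under study are
\begin{gather}
\min\{F_{\varepsilon,k}(f)\colon f\in\mathcal C_k\},\tag{$P_k$}\\
\min\{F_{\varepsilon}(f)\colon f\in\mathcal C\}.\tag{$P$}
\end{gather}

\begin{theorem}[{cf.~\cite[theorem~4.1]{PSST}}]\label{th_main}
Suppose that, for some $\varepsilon_0>0$ and $C_1>0$,
\begin{equation}\label{eq_curv}
d(x,y)\le|x-y|+C_1|x-y|^2\quad\text{whenever }d(x,y)\le\varepsilon_0,
\end{equation}
and that $0<C_2\le\bar C_2:=\inf_{x\ne y}|x-y|/d(x,y)$.
\begin{itemize}
\item[(i)] Problem $(P_k)$ has a solution for every $k\in\N$.
\item[(ii)] Let $f_k$ solve $(P_k)$. Along a subsequence there are solutions $\tilde f_k$ of $(P_k)$, with $\tilde f_k-f_k$ constant on $\Sigma_k$, which converge uniformly on $M$ to a solution $f$ of $(P)$. In particular, $\tilde f_k(M)\to f(M)$ in the Hausdorff distance.

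One may take $\tilde f_k=f_k$ if the $f_k$ are equicontinuous, or if each $f_k$ has the least Lipschitz constant among the extensions of $f_k|_{\Sigma_k}$ to $M$.
\item[(iii)] Let $\varepsilon<\varepsilon_0$, let $f$ be any solution of $(P)$, and put $\Sigma:=f(M)$. Then
\begin{equation}\label{eq_loc}
(1-2C_1\varepsilon)\,d(x,y)\le|f(x)-f(y)|\le(1+2C_1\varepsilon)\,d(x,y)
\end{equation}
whenever $d(x,y)\le\varepsilon$, and for all $x,y\in M$ one has
\begin{equation}\label{eq_glob}
(1-2C_1\varepsilon)\,d(x,y)\le d_\Sigma(f(x),f(y))\le(1+2C_1\varepsilon)\,d(x,y).
\end{equation}
\end{itemize}
\end{theorem}

The wording differs from that of~\cite{PSST} in two places.

\begin{remark}
In~\cite{PSST} claim~(i) is made for $k\ge\bar k$, with a threshold $\bar k$ depending on $\varepsilon$. Here there is no threshold.
\end{remark}

\begin{remark}
In~\cite{PSST} claim~(ii) is stated for the maps $f_k$ themselves, and Step~1 of the proof there replaces them outside $\Sigma_k$ by extensions with least Lipschitz constant. The last sentence of~(ii) is the claim under that convention. Without some convention the claim is false. For example, let $M=[0,1]\subset\R$ and $x_0=0$. Each of the choices
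\begin{align*}
\Sigma_k&=\{0,1/k,2/k,\dots,1\}, & f_k(x)&=x+k\sin(\pi kx),\\
\Sigma_k&=[1/k,1], & f_k(x)&=x+k\min\{kx,1\}
\end{align*}
gives $f_k\in\mathcal C_k$ with $F_{\varepsilon,k}(f_k)=0$ and $\|f_k\|\to\infty$. The first shows that the values outside the sample may have to be changed. The second shows that a translation may be needed when $x_0\notin\Sigma_k$. These are the only changes that~(ii) allows, and if $x_0\in\Sigma_k$, then $\tilde f_k=f_k$ on $\Sigma_k$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th_main}]
Since $C_2d(x,y)\le|x-y|\le d(x,y)$, the two distances on $M$ are equivalent. Thus $(M,d)$ is compact and connected, and $\Sigma_k\to M$ also with respect to $d$. We work with the two conditions
\begin{gather}
|f(x)-f(y)|\ge C_2d(x,y),\tag{$A$}\\
\big||f(x)-f(y)|^2-d^2(x,y)\big|\le t\,d^2(x,y)\quad\text{if }d(x,y)\le\varepsilon.\tag{$B_t$}
\end{gather}
The inequality $F_{\varepsilon,k}(f)\le t$ means that $(B_t)$ holds on $\Sigma_k$, and $F_\varepsilon(f)\le t$ means that it holds on $M$. For $t\le3$, condition $(B_t)$ implies
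\begin{equation}\label{eq_two}
|f(x)-f(y)|\le2d(x,y)\quad\text{if }d(x,y)\le\varepsilon.
\end{equation}
Let $m_k$ and $m$ be the infima in $(P_k)$ and $(P)$. The map $\iota(x):=x-x_0$ lies in $\mathcal C\subset\mathcal C_k$, and $F_{\varepsilon,k}\le F_\varepsilon$, so
\[
m_k\le m\le F_\varepsilon(\iota)\le1.
\]

\emph{Step 1: existence.}
Fix $k$ and take $h_j\in\mathcal C_k$ with $3\ge F_{\varepsilon,k}(h_j)\to m_k$. By~\eqref{eq_two}, Lemma~\ref{lm_sel} below applies to these maps on $S=\Sigma_k$, with $r=\varepsilon$ and $\eta_j=0$. It splits $\Sigma_k$ into finitely many compact pieces, on each of which a subsequence of translates of the $h_j$ converges uniformly. Call the resulting continuous map $h\colon\Sigma_k\to\R^n$. It satisfies $(A)$ and $(B_{m_k})$ on each piece.

Add a constant to $h$ on each piece so that the images of different pieces are at distance at least $C_2\diam(M,d)$ from each other. Now $(A)$ holds on all of $\Sigma_k$. So does $(B_{m_k})$, because points of different pieces are more than $\varepsilon$ apart. If $x_0\in\Sigma_k$, subtract $h(x_0)$ from $h$; otherwise define $h(x_0):=0$. A Tietze extension of $h$ to $M$ then solves $(P_k)$. This proves~(i).

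\emph{Step 2: the limit map.}
Let $f_k$ solve $(P_k)$, so that it satisfies $(A)$ and $(B_m)$ on $\Sigma_k$. For $x\in M$ choose a $d$-nearest point $p_k(x)\in\Sigma_k$. Then $\delta_k:=\sup_xd(x,p_k(x))\to0$. As soon as $\delta_k\le\varepsilon/4$, inequality~\eqref{eq_two} gives
\[
|f_k(p_k(x))-f_k(p_k(y))|\le2d(x,y)+4\delta_k\quad\text{if }d(x,y)\le\varepsilon/2.
\]
Apply Lemma~\ref{lm_sel} to the maps $f_k\circ p_k$ on $S=M$. Since $M$ is connected, there is only one piece. Hence along a subsequence, to which we restrict from now on,
\[
u_k:=f_k\circ p_k-f_k(p_k(x_0))
\]
converges uniformly to a map $f\colon M\to\R^n$ with $f(x_0)=0$.

Write $(A)$ and $(B_m)$ for $f_k$ at the points $p_k(x)$, $p_k(y)$, and let $k\to\infty$. We find that $f$ satisfies $(A)$ for all $x,y$, and $(B_m)$ when $d(x,y)<\varepsilon$. In particular, $f$ is continuous. So $(B_m)$ holds also when $d(x,y)=\varepsilon$, because such a $y$ is a limit of points $y'$ with $d(x,y')<\varepsilon$. (On a curve from $x$ to $y$ of length less than $\varepsilon+\eta$, take the point $y'$ at arclength $\varepsilon-\eta$ from $x$, and let $\eta\to0^+$.) Thus $f\in\mathcal C$ and $F_\varepsilon(f)\le m$, that is, $f$ solves $(P)$.

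\emph{Step 3: the values outside the sample.}
On $\Sigma_k$ the map $u_k$ differs from $f_k$ by a constant, and $u_k(x_0)=0$. So $u_k-f$ is continuous on the closed set $\Sigma_k\cup\{x_0\}$. Extend it from there to $e_k\in C(M;\R^n)$ with $\|e_k\|\le\sqrt n\,\|u_k-f\|$. Then $\tilde f_k:=f+e_k$ agrees with $u_k$ on $\Sigma_k\cup\{x_0\}$, hence solves $(P_k)$, and $\|\tilde f_k-f\|\to0$. This norm also bounds the Hausdorff distance between $\tilde f_k(M)$ and $f(M)$.

If the $f_k$ are equicontinuous, then $\|u_k-f_k\|\to0$, because $\delta_k\to0$ and $f_k(x_0)=0$. So the $f_k$ themselves converge to $f$. Extensions with least Lipschitz constant fall under this case. Indeed, the convergence of $u_k$ gives $R:=\sup_k\diam f_k(\Sigma_k)<\infty$. By~\eqref{eq_two}, each $f_k|_{\Sigma_k}$ is therefore $\max\{2,R/\varepsilon\}$-Lipschitz, and McShane's theorem bounds the least Lipschitz constants of the extensions uniformly in $k$. This proves~(ii).

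\emph{Step 4: distortion.}
Put $\tau:=2C_1\varepsilon$. If $\rho:=d(x,y)\le\varepsilon<\varepsilon_0$, then~\eqref{eq_curv} gives
\[
0\le\rho^2-|x-y|^2\le2\rho\,(\rho-|x-y|)\le2C_1\rho^3\le\tau\rho^2.
\]
Hence every solution $f$ of $(P)$ has $F_\varepsilon(f)\le F_\varepsilon(\iota)\le\tau$. Since $|s-1|\le|s^2-1|$ for $s\ge0$, we obtain~\eqref{eq_loc}.

By $(A)$, the map $f$ is a homeomorphism of $M$ onto $\Sigma$. So the curves in $\Sigma$ from $f(x)$ to $f(y)$ are exactly the curves $f\circ\theta$, where $\theta$ runs in $M$ from $x$ to $y$. Every sufficiently fine partition cuts $\theta$ into arcs $\theta_i$ whose endpoints $z_{i-1},z_i$ satisfy $d(z_{i-1},z_i)\le\varepsilon$. By~\eqref{eq_loc},
\[
(1-\tau)\,|z_i-z_{i-1}|\le|f(z_i)-f(z_{i-1})|\le(1+\tau)\,\ell(\theta_i).
\]
(If $\tau\ge1$, the lower bound in~\eqref{eq_glob} is trivial, and we keep only the upper bounds.) Summing over $i$ and taking the supremum over such partitions, we get
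\[
(1-\tau)\,\ell(\theta)\le\ell(f\circ\theta)\le(1+\tau)\,\ell(\theta).
\]
The infimum over $\theta$ gives~\eqref{eq_glob}, which proves~(iii).
\end{proof}

It remains to supply the selection lemma used in Steps~1 and~2.

\begin{lemma}\label{lm_sel}
Let $(S,d)$ be a compact metric space, $r>0$ and $\eta_j\to0$. Let $g_j\colon S\to\R^n$ be maps, not necessarily continuous, such that
\begin{equation}\label{eq_sel}
|g_j(x)-g_j(y)|\le2d(x,y)+\eta_j\quad\text{if }d(x,y)\le r.
\end{equation}
Then $S$ splits into finitely many closed pieces, with points of different pieces more than $r$ apart, so that the following holds. Choose any base point in each piece, and on that piece subtract from $g_j$ its value at the base point. The resulting maps $\bar g_j$ have a subsequence converging uniformly on $S$.
\end{lemma}

\begin{proof}
Call $x$ and $y$ equivalent if the sequence $\{g_j(x)-g_j(y)\}_j$ is bounded, and let the pieces be the equivalence classes. By~\eqref{eq_sel}, points at distance at most $r$ are equivalent. So the classes are open, hence also closed, and by compactness there are finitely many.

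The maps $\bar g_j$ still satisfy~\eqref{eq_sel}, and $\{\bar g_j(x)\}_j$ is bounded for each $x$ by the definition of the classes. Pass to a diagonal subsequence which converges at every point of a countable dense set. For $0<\rho\le r$ this set contains a finite $\rho$-net $Z$ of $S$, and~\eqref{eq_sel} gives
\[
\|\bar g_i-\bar g_j\|\le\max_{z\in Z}|\bar g_i(z)-\bar g_j(z)|+4\rho+\eta_i+\eta_j.
\]
The right-hand side tends to $4\rho$ as $i,j\to\infty$. Since $\rho$ is arbitrarily small, the subsequence is uniformly Cauchy.
\end{proof}

\end{document}
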